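\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\TF}{\mathcal{F}}
\newcommand{\op}{\mathcal{H}}
\newcommand{\SF}{\mathcal{S}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title[A Short Proof of the Compositionality Theorem]{Initial-State Opacity for Switched Systems: A Short Proof of the Compositionality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

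\begin{abstract}
Approximate initial-state opacity of a network of switched systems can be verified on an interconnection of local finite abstractions, provided that the local errors are compatible with one another. The main compositionality theorem of Liu, Swikir and Zamani states that, for a finite network satisfying a cyclic small-gain condition, compatible quantization parameters exist at every precision. Its proof imports an existence theorem for paths of strict decay. We give a short self-contained proof of the full statement. The required path is written down explicitly, by adding the maximal path gains that leave a subsystem and inverting the sum. No fixed-point theorem, limiting process or enlargement of the gains is needed. We also prove the two supporting theorems, on composition and on the abstraction of incrementally input-to-state stable subsystems with a dwell time. Each of these two needs a hypothesis on initial states that the original does not state, and we make it explicit. An example with nonlinear gains illustrates the construction.
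\end{abstract}

\maketitle

\section{Introduction}

An observer who sees the outputs of a cyber-physical system may learn something about the state in which it started. Initial-state opacity requires that such an observer can never be sure that this state was a secret one. For systems with continuous state sets, the property can be checked on a finite abstraction. Since the size of an abstraction is exponential in the state dimension, large networks have to be abstracted one subsystem at a time.

This creates a circular dependence. The error of each local abstraction disturbs its neighbors, and their errors come back through the feedback loops. One has to assign a precision to every subsystem so that each can absorb the errors it receives and still has a positive margin for its own quantization. This paper gives a short proof that the cyclic small-gain condition makes such an assignment possible.

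\subsection{Related Works}
Approximate opacity and the simulation relations that preserve it are due to Yin, Zamani and Liu \cite{YZL}. Liu, Swikir and Zamani \cite{LSZ} developed the compositional theory for switched systems; see \cite{GPT,SZ} for earlier abstractions of such systems. Their paper contains a composition rule \cite[Theorem 14]{LSZ}, a local construction \cite[Theorem 21]{LSZ}, and the main compositionality result \cite[Theorem 24]{LSZ}, which shows that the requirements of the first two can be met together. The difficult step of that result is to find, for the interconnection gains $\gamma_{ij}$, functions $\sigma_i\in\KK$ such that
\begin{equation}\label{eq:decay}
\gamma_{ij}\circ\sigma_j<\sigma_i\qquad\text{whenever subsystem $j$ feeds subsystem $i$.}
\end{equation}
In \cite{LSZ}, as in the companion paper \cite{LZ}, this step is quoted from Dashkovskiy, R\"uffer and Wirth \cite[Theorem 5.2]{DRW}. That theorem belongs to a general theory of monotone operators, which uses a topological fixed-point argument and assembles paths from infinitely many segments; see also \cite{R10}.

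The non-strict version of \eqref{eq:decay} is elementary. Karafyllis and Jiang \cite[Proposition 2.7 and Remark 2.8]{KJ} solve it by maximizing over paths and deleting cycles, as one does for difference constraints; a recent general account of this method is \cite{Ger}. A non-strict solution is not enough here, because an equality in \eqref{eq:decay} forces the quantization parameters to be zero. The usual way to gain a margin is to enlarge the gains first, while keeping every cycle contractive, and then to maximize over paths; see \cite{LHJ} and the survey \cite[Section 3.2]{JL}. This is the simplest earlier route to \eqref{eq:decay} that we know.

The work closest to ours is R\"uffer's \cite{R16}. He adds the components of the closure of a max-preserving map to obtain a nonlinear left eigenvector, and he observes that the sum gives a strict inequality where a maximum would not. We take this idea from him. His left eigenvector serves as a non-separable Lyapunov function, while his right eigenvector is the path of \cite{KJ}, whose decay is guaranteed to be strict in only one component.

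\subsection{Contributions}
We prove \cite[Theorem 24]{LSZ} with no added hypothesis and without quoting any other result (Theorem~\ref{thm:main}). The observation behind the proof is that, in terms of the inverses $\tau_i=\sigma_i^{-1}$, condition \eqref{eq:decay} reads
\[
\tau_i\circ\gamma_{ij}<\tau_j .
\]
These inequalities are \emph{linear} in the unknown functions, whatever the gains are, so non-strict solutions can be added. Let $g_{kj}$ be the largest gain of a simple path from $j$ to $k$. Under the cyclic small-gain condition, each subsystem $k$ gives a non-strict solution $(g_{kj})_j$ that is strict on the edges leaving $k$. The sum over $k$ is then strict on every edge, and
\[
\sigma_j=\Bigl(\sum_{k}g_{kj}\Bigr)^{-1}
\]
solves \eqref{eq:decay}. The route through enlarged gains has three steps: constructing the enlargement, checking its cycles, and deleting cycles from paths. Only the last step remains here, and the result is a formula in the original gains. We have not found this formula for a path of strict decay in the literature. Its exact relation to \cite{R16} is given in Remark~\ref{rem:compare}.

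So that the whole passage from the dynamics to opacity can be checked in one place, we also prove the two supporting theorems. These proofs follow \cite{LSZ}, except that the three transition estimates of the local construction are replaced by one, which lowers the required dwell time by one step. Each supporting theorem carries a hypothesis on initial states that is not printed in \cite{LSZ} and cannot be omitted (Remarks~\ref{rem:init} and~\ref{rem:local}). Theorem~\ref{thm:main} does not depend on these hypotheses.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sf} recalls simulation functions, and Section~\ref{sec:comp} composes them. Section~\ref{sec:abs} contains the local construction and the main theorem. The proof of the latter, in Section~\ref{sec:main}, uses nothing from the earlier proofs. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:concl} concludes.

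\section{Notation and Preliminaries}\label{sec:prelim}

The models and definitions in this section and the next two are those of \cite{LSZ}.

\subsection{Notation}
We write $[a;b]$ for the integers from $a$ to $b$ and $\|\cdot\|$ for the infinity norm. A maximum over the empty set is $0$. The class $\KK$ consists of the increasing homeomorphisms of $\R_{\ge0}$. It is closed under composition, inversion, and finite sums, maxima and minima. For functions on $\R_{\ge0}$, the relation $a<b$ means $a(t)<b(t)$ for all $t>0$, and $a\le b$ is defined likewise.

For $S\subseteq\R^n$ and $\eta>0$, let $[S]_\eta=S\cap\eta\mathbb Z^n$. We say that $\eta$ \emph{resolves} $S$ if every point of $S$ is within distance $\eta$ of a point of $[S]_\eta$. A \emph{box} is a product of bounded intervals of positive length. A finite union of boxes is resolved by every $\eta$ smaller than its shortest edge. Indeed, an interval longer than $\eta$ that contains $x$ also contains one of the two multiples of $\eta$ enclosing $x$.

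\subsection{Discrete-Time Switched Systems}
A deterministic switched system $\Sigma$ has a state set $\XX\subseteq\R^n$, initial and secret sets $\XX_0,\XX_s\subseteq\XX$, a finite set $P$ of modes, an internal input set $\WW$, maps $f_p:\XX\times\WW\to\XX$ for $p\in P$, and an output map $h:\XX\to\R^q$. In mode $p$ it evolves by $x^+=f_p(x,w)$ and emits $h(x)$. Consecutive switches are at least $k_d\ge1$ steps apart, and the integer $k_d$ is called the dwell time.

\subsection{Transition Systems}
A transition system $T=(X,X_0,X_s,U,W,\TF,\op)$ consists of sets of states, initial states, secret states, external inputs and internal inputs, a set-valued transition map $\TF:X\times U\times W\rightrightarrows X$, and a vector-valued output map $\op$ on $X$. We omit $W$ when there are no internal inputs. The components of a second system $\hat T$ carry hats.

\begin{definition}\label{def:ts}
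The transition system $T(\Sigma)$ has $U=P$, $W=\WW$, $\op(x,p,l)=h(x)$, and
\begin{gather*}
X=\XX\times P\times[0;k_d-1],\qquad X_0=\XX_0\times P\times\{0\},\\
X_s=\XX_s\times P\times[0;k_d-1].
\end{gather*}
One has $(x^+,p^+,l^+)\in\TF((x,p,l),u,w)$ exactly when $u=p$, $x^+=f_p(x,w)$, and one of the following holds:
\begin{itemize}
\item (no switch) $p^+=p$ and $l^+=\min\{l+1,k_d-1\}$;
\item (switch) $p^+\ne p$, $l=k_d-1$ and $l^+=0$.
\end{itemize}
\end{definition}

\subsection{Networks of Systems}
Let $T_1,\dots,T_N$ be transition systems, and let $\NN_i\subseteq[1;N]\setminus\{i\}$ be the set of subsystems that feed $T_i$. Outputs and internal inputs are split into blocks,
\[
\op_i=[\op_{i1};\dots;\op_{iN}],\qquad W_i=\prod_{j\in\NN_i}W_{ij},
\]
with $\op_{ji}(X_j)\subseteq W_{ij}$ for $j\in\NN_i$. If $\NN_i$ is empty, $W_i$ is a single point.

\begin{definition}\label{def:net}
The state, initial, secret and external input sets of the network $\mathcal I(T_1,\dots,T_N)$ are the products of the local ones, and its output is $[\op_{11}(z_1);\dots;\op_{NN}(z_N)]$. In one transition, every $T_i$ makes a transition under the internal input with blocks $w_{ij}=\op_{ji}(z_j)$.

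Given tolerances $\phi_{ij}\ge0$, the abstract network $\hat{\mathcal I}(\hat T_1,\dots,\hat T_N)$ is defined in the same way, except that $\hat T_i$ may use any $\hat w_i\in\hat W_i$ with
\[
\|\hat w_{ij}-\hat\op_{ji}(\hat z_j)\|\le\phi_{ij}\qquad\text{for all }j\in\NN_i .
\]
It is \emph{well posed} if such inputs exist at every state $\hat z$.
\end{definition}

\subsection{Approximate Initial-state Opacity}
A run is a finite sequence of states in which consecutive states are joined by a transition.

\begin{definition}[\cite{YZL}]
Let $\delta\ge0$. A network is \emph{$\delta$-approximate initial-state opaque} if, for every run $z^0,\dots,z^n$ starting in $X_0\cap X_s$, some run $\bar z^0,\dots,\bar z^n$ starting in $X_0\setminus X_s$ satisfies $\|\op(z^k)-\op(\bar z^k)\|\le\delta$ for all $k\in[0;n]$.
\end{definition}

\section{Opacity Preserving Simulation Functions}\label{sec:sf}

The following notion allows opacity to be carried from an abstract network back to a concrete one.

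\begin{definition}\label{def:sf}
Let $T$ and $\hat T$ be networks with outputs in the same space, and let $\varepsilon>0$. A function $\SF:X\times\hat X\to\R_{\ge0}$ is an $\varepsilon$-approximate initial-state opacity-preserving simulation function (\emph{$\varepsilon$-InitSOPSF}) from $T$ to $\hat T$, with $\alpha\in\KK$, if the conditions below hold. In them, $z$ and $\hat z$ are called \emph{related} when $\SF(z,\hat z)\le\varepsilon$.
\begin{enumerate}
\item[1.] (a) Every state in $X_0\cap X_s$ is related to a state in $\hat X_0\cap\hat X_s$.\\
(b) Every state in $\hat X_0\setminus\hat X_s$ is related to a state in $X_0\setminus X_s$.
\item[2.] $\alpha(\|\op(z)-\hat\op(\hat z)\|)\le\SF(z,\hat z)$ for all $z$ and $\hat z$.
\item[3.] If $z$ and $\hat z$ are related, then (a) every successor of $z$ is related to a successor of $\hat z$, and (b) every successor of $\hat z$ is related to a successor of $z$. Successors may be taken under any external inputs.
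\end{enumerate}
\end{definition}

\begin{proposition}[\cite{YZL,LSZ}]\label{prop:transfer}
Suppose that there is an $\varepsilon$-InitSOPSF from $T$ to $\hat T$ with function $\alpha$. Put $\hat\varepsilon=\alpha^{-1}(\varepsilon)$ and let $\delta\ge2\hat\varepsilon$. If $\hat T$ is $(\delta-2\hat\varepsilon)$-approximate initial-state opaque, then $T$ is $\delta$-approximate initial-state opaque.
\end{proposition}

\begin{proof}
Take a run of $T$ from a secret initial state. Conditions 1(a) and 3(a) give a stepwise related run of $\hat T$ from a secret initial state. Opacity of $\hat T$ gives a run from a non-secret initial state whose outputs are within $\delta-2\hat\varepsilon$ of those of that run. Conditions 1(b) and 3(b) then give a stepwise related run of $T$ from a non-secret initial state. By condition 2, the outputs of the first and last runs differ by at most $\hat\varepsilon+(\delta-2\hat\varepsilon)+\hat\varepsilon=\delta$.
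\end{proof}

\section{Compositional Construction of Simulation Functions}\label{sec:comp}

\subsection{Local Simulation Functions}
For a subsystem, transitions have to be matched even when the two internal inputs differ slightly.

\begin{definition}\label{def:local}
A function $\SF_i:X_i\times\hat X_i\to\R_{\ge0}$ is a \emph{local $\varepsilon_i$-InitSOPSF} from $T_i$ to $\hat T_i$, with $\alpha_i\in\KK$ and $\vartheta_i\ge0$, if it satisfies Definition~\ref{def:sf} with $\varepsilon_i$ and $\alpha_i$, where condition 3 is required for every fixed pair $w_i\in W_i$, $\hat w_i\in\hat W_i$ with $\|w_i-\hat w_i\|\le\vartheta_i$.
\end{definition}

\subsection{Composition of Local Simulation Functions}
The next result is \cite[Theorem 14]{LSZ} with the added hypothesis (H).

\begin{theorem}\label{thm:comp}
For $i\in[1;N]$, let $\SF_i$ be a local $\varepsilon_i$-InitSOPSF from $T_i$ to $\hat T_i$ with $\alpha_i$ and $\vartheta_i$. Suppose that the abstract network is well posed, that
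\begin{equation}\label{eq:comp}
\alpha_j^{-1}(\varepsilon_j)+\phi_{ij}\le\vartheta_i\qquad\text{for all }i\in[1;N],\ j\in\NN_i,
\end{equation}
and that
\begin{enumerate}
\item[(H)] for each $i$, every state in $\hat X_{0_i}$ is related to a state in $X_{0_i}$.
\end{enumerate}
Put $\varepsilon=\max_i\varepsilon_i$. Then $\SF(z,\hat z)=\max_i\frac{\varepsilon}{\varepsilon_i}\SF_i(z_i,\hat z_i)$ is an $\varepsilon$-InitSOPSF from $\mathcal I(T_1,\dots,T_N)$ to $\hat{\mathcal I}(\hat T_1,\dots,\hat T_N)$, with $\alpha=\min_i\alpha_i$.
\end{theorem}

\begin{proof}
Two network states are related exactly when all their components are. Thus 1(a) holds componentwise. For 1(b), a non-secret abstract initial state has a non-secret component. Match that component by the local condition 1(b), and the others by (H). Condition 2 holds because
\[
\|\op(z)-\hat\op(\hat z)\|\le\max_i\alpha_i^{-1}(\SF_i(z_i,\hat z_i))\le\alpha^{-1}(\SF(z,\hat z)).
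\]
Now let $z$ and $\hat z$ be related. Internal inputs allowed by Definition~\ref{def:net} exist on both sides, and all of them satisfy
\[
\|w_{ij}-\hat w_{ij}\|\le\|\op_{ji}(z_j)-\hat\op_{ji}(\hat z_j)\|+\phi_{ij}\le\alpha_j^{-1}(\varepsilon_j)+\phi_{ij}\le\vartheta_i .
\]
So the local conditions 3(a) and 3(b) apply in every component, which gives condition 3.
\end{proof}

\begin{remark}\label{rem:init}
The theorem is false without (H). Take two unconnected subsystems and two abstractions, all with state set $\{0,1\}$, constant trajectories, and the state as output. Let $\SF_i=|z_i-\hat z_i|$ and $\varepsilon_i=1/2$. In $T_1$ and $\hat T_1$, let both states be initial and only $0$ be secret. In $T_2$ and $\hat T_2$, let both states be secret, with $X_{0_2}=\{0\}$ and $\hat X_{0_2}=\{0,1\}$. Definition~\ref{def:local} is satisfied, yet the non-secret abstract initial state $(1,1)$ is related to no concrete initial state. The grid abstractions of the next section always satisfy (H), so their use in \cite{LSZ} is not affected.
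\end{remark}

\section{Construction of Finite Abstractions}\label{sec:abs}

\subsection{Construction of Local Finite Abstractions}
In this subsection we consider one switched subsystem and drop its index. The next assumption collects the hypotheses of \cite{LSZ} on the dynamics. Its first two inequalities express incremental input-to-state stability of each mode.

\begin{assumption}\label{ass:local}
There are functions $V_p:\XX\times\XX\to\R_{\ge0}$ and $\underline\alpha_p,\overline\alpha_p,\rho_p,\gamma_p,\ell\in\KK$, and constants $\kappa_p\in(0,1)$ and $\mu\ge1$, such that for all $p,q\in P$, $x,y,y'\in\XX$ and $w,\hat w\in\WW$,
\begin{gather}
\underline\alpha_p(\|x-y\|)\le V_p(x,y)\le\overline\alpha_p(\|x-y\|),\label{eq:sandwich}\\
V_p(f_p(x,w),f_p(y,\hat w))\le\kappa_pV_p(x,y)+\rho_p(\|w-\hat w\|),\label{eq:iss}\\
V_p(x,y)\le V_p(x,y')+\gamma_p(\|y-y'\|),\label{eq:tri}\\
V_p(x,y)\le\mu V_q(x,y),\qquad\|h(x)-h(y)\|\le\ell(\|x-y\|).\notag
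\end{gather}
\end{assumption}

\begin{definition}\label{def:abs}
Let $\XX$ and the blocks of $\WW$ be finite unions of boxes, and let $\eta>0$. The finite abstraction $T(\hat\Sigma)$ is obtained from Definition~\ref{def:ts} by three changes. The sets $\XX,\XX_0,\XX_s$ are replaced by $[\XX]_\eta,[\XX_0]_\eta,[\XX_s]_\eta$. Each internal input block $\WW_{ij}$ is replaced by $[\WW_{ij}]_{\phi_{ij}}$, where $\phi_{ij}>0$. The state update is replaced by $\|\hat x^+-f_p(\hat x,\hat w)\|\le\eta$.
\end{definition}

Fix $\lambda>1$ (written $\epsilon$ in \cite{LSZ}) and set
\begin{equation}\label{eq:data}
\begin{gathered}
\kappa=\max_p\kappa_p^{1-1/\lambda},\qquad
\rho=\max_p\kappa_p^{-k_d/\lambda}\rho_p,\qquad
\hat\gamma=\max_p\kappa_p^{-k_d/\lambda}\gamma_p,\\
\overline\alpha=\max_p\overline\alpha_p,\qquad
\alpha=\bigl(\max_p\ell\circ\underline\alpha_p^{-1}\bigr)^{-1}.
\end{gathered}
\end{equation}
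Then $\kappa\in(0,1)$, the four functions are in $\KK$, and none of these data depends on the precision or on the quantization.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{ass:local} hold, and suppose that
\begin{equation}\label{eq:dwell}
k_d\ge\lambda\,\frac{\ln\mu}{\ln(1/\kappa_p)}\qquad\text{for all }p\in P.
\end{equation}
Let $\varepsilon>0$ and $\vartheta\ge0$ satisfy $\rho(\vartheta)<(1-\kappa)\varepsilon$. Suppose that $\eta$ resolves $\XX$ and $\XX_0\cap\XX_s$, and that
\begin{equation}\label{eq:eta}
0<\eta\le\min\bigl\{\hat\gamma^{-1}\bigl((1-\kappa)\varepsilon-\rho(\vartheta)\bigr),\ \overline\alpha^{-1}(\varepsilon)\bigr\}.
\end{equation}
Then
\[
\VV\bigl((x,p,l),(\hat x,\hat p,\hat l)\bigr)=\kappa_p^{-l/\lambda}V_p(x,\hat x)+
\begin{cases}0,&(p,l)=(\hat p,\hat l),\\ 2\varepsilon,&\text{otherwise,}\end{cases}
\]
is a local $\varepsilon$-InitSOPSF from $T(\Sigma)$ to $T(\hat\Sigma)$ with $\alpha$ and $\vartheta$, and it satisfies (H).
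\end{theorem}

\begin{proof}
Every $x\in\XX_0\cap\XX_s$ is within $\eta$ of some $\hat x\in[\XX_0\cap\XX_s]_\eta$, and then $V_p(x,\hat x)\le\overline\alpha(\eta)\le\varepsilon$. Since initial states have $l=0$, this is 1(a). Every abstract initial state is also a concrete initial state, is secret in both systems or in neither, and is related to itself. This gives 1(b) and (H). Condition 2 follows from $\|h(x)-h(\hat x)\|\le\ell\circ\underline\alpha_p^{-1}(V_p(x,\hat x))$ and $V_p\le\VV$.

For condition 3, take related states and internal inputs with $\|w-\hat w\|\le\vartheta$. The two states share $(p,l)$, so the same updates $(p^+,l^+)$ are available to both. Each update extends to a transition on each side, because $\eta$ resolves $\XX$. It is therefore enough to show that any two successors with the same $(p^+,l^+)$ are related. We have
\[
\kappa_{p^+}^{-l^+/\lambda}V_{p^+}\le\kappa_p^{-(l+1)/\lambda}V_p .
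\]
Without a switch, this holds because $l^+\le l+1$. At a switch, it holds because $l^+=0$, $l+1=k_d$, and $\mu\le\kappa_p^{-k_d/\lambda}$ by \eqref{eq:dwell}. Using \eqref{eq:tri}, \eqref{eq:iss}, $l+1\le k_d$ and \eqref{eq:eta}, we obtain
\begin{align*}
\kappa_{p^+}^{-l^+/\lambda}V_{p^+}(x^+,\hat x^+)
&\le\kappa_p^{-(l+1)/\lambda}\bigl(\kappa_pV_p(x,\hat x)+\rho_p(\vartheta)+\gamma_p(\eta)\bigr)\\
&\le\kappa\varepsilon+\rho(\vartheta)+\hat\gamma(\eta)\le\varepsilon.\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rem:local}
In \cite[Theorem 21]{LSZ}, the right-hand side of \eqref{eq:dwell} is larger by $1$, and $\overline\alpha$ contains factors $\kappa_p^{-l/\lambda}\ge1$. The inequalities assumed there thus imply \eqref{eq:dwell} and \eqref{eq:eta}. The function $\VV$ is defined there only when $(p,l)=(\hat p,\hat l)$, and the term $2\varepsilon$ extends it to all pairs. The proof in \cite{LSZ} uses that $\eta$ resolves $\XX_0\cap\XX_s$, without assuming it. Some such hypothesis is necessary, since 1(a) fails when this set is nonempty and contains no grid point.
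\end{remark}

\subsection{Compositionality Result}\label{sec:main}
Condition \eqref{eq:comp} bounds $\vartheta_i$ from below, whereas \eqref{eq:eta} bounds it from above. We now show that both can be met. In this subsection, the constants $\kappa_i\in(0,1)$ and the functions $\alpha_i,\rho_i,\hat\gamma_i,\overline\alpha_i\in\KK$, $i\in[1;N]$, are arbitrary. In particular, they may be the data \eqref{eq:data} of the subsystems, or the data used in \cite{LSZ}. Draw an edge $j\to i$ whenever $j\in\NN_i$, and give it the gain
\begin{equation}\label{eq:gain}
\gamma_{ij}=(1-\kappa_i)^{-1}\rho_i\circ\alpha_j^{-1}\in\KK .
\end{equation}

\begin{assumption}\label{ass:sg}
Every simple cycle $i_1\to i_2\to\dots\to i_m\to i_1$ satisfies
\[
\gamma_{i_1i_m}\circ\dots\circ\gamma_{i_3i_2}\circ\gamma_{i_2i_1}<\Id .
\]
\end{assumption}

This is the small-gain condition of \cite[Assumption 23]{LSZ}, required only for simple cycles. A \emph{path} is a sequence $i_0\to\dots\to i_m$ of distinct vertices. Its gain is $\gamma_{i_mi_{m-1}}\circ\dots\circ\gamma_{i_1i_0}$, or $\Id$ if $m=0$. Let $g_{kj}$ be the pointwise maximum of the gains of the finitely many paths from $j$ to $k$, and define
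\begin{equation}\label{eq:sigma}
\tau_j=\sum_{k=1}^Ng_{kj},\qquad\sigma_j=\tau_j^{-1}.
\end{equation}
Each $g_{kj}$ is zero or belongs to $\KK$, and $g_{jj}=\Id$. Hence $\tau_j,\sigma_j\in\KK$.

Algorithm~\ref{alg} restates the design procedure of \cite{LSZ}, and the theorem below is \cite[Theorem 24]{LSZ} with the functions $\sigma_i$ made explicit.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A precision $\varepsilon>0$ and functions $\sigma_i\in\KK$ satisfying \eqref{eq:decay}.}
Pick $r>0$ with $\max_i\sigma_i(r)=\varepsilon$.\;
Put $\varepsilon_i=\sigma_i(r)$.\;
For $j\in\NN_i$, pick $0<\phi_{ij}<\rho_i^{-1}((1-\kappa_i)\varepsilon_i)-\max_{k\in\NN_i}\alpha_k^{-1}(\varepsilon_k)$.\;
Put $\vartheta_i=\max_{j\in\NN_i}\{\alpha_j^{-1}(\varepsilon_j)+\phi_{ij}\}$.\;
Pick $0<\eta_i\le\min\{\hat\gamma_i^{-1}((1-\kappa_i)\varepsilon_i-\rho_i(\vartheta_i)),\ \overline\alpha_i^{-1}(\varepsilon_i)\}$.\;
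\KwOut{The parameters $\eta_i$ and $\phi_{ij}$ for all $i\in[1;N]$ and $j\in\NN_i$.}
\caption{Choice of the quantization parameters, after \cite{LSZ}.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:sg}, the functions \eqref{eq:sigma} satisfy \eqref{eq:decay}. For every $\varepsilon>0$, all steps of Algorithm~\ref{alg} can be carried out, with these or any other $\KK$ functions satisfying \eqref{eq:decay}. The resulting parameters satisfy $\max_i\varepsilon_i=\varepsilon$, condition \eqref{eq:comp}, and condition \eqref{eq:eta} for every subsystem.
\end{theorem}

\begin{proof}
Fix an edge $j\to i$, and take a path from $i$ to a vertex $k$, with gain $c$. If the path avoids $j$, putting the edge in front of it gives a path from $j$ to $k$, so $c\circ\gamma_{ij}\le g_{kj}$. Otherwise, cut the path at $j$ and write $c=b\circ a$, where $a$ is the gain from $i$ to $j$ and $b$ is the gain from $j$ to $k$. Then $a\circ\gamma_{ij}$ is the gain of a simple cycle, so $c\circ\gamma_{ij}<b\le g_{kj}$. For $k=j$, only the second case can occur. Taking the maximum over the finitely many paths gives
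\[
g_{ki}\circ\gamma_{ij}\le g_{kj}\quad\text{for all }k,\qquad\text{and}\qquad g_{ji}\circ\gamma_{ij}<g_{jj}.
\]
(If there is no path, the left-hand side is zero and the inequality is clear.) Summing over $k$ gives $\tau_i\circ\gamma_{ij}<\tau_j$. Composing with $\sigma_i$ on the left and with $\sigma_j$ on the right gives \eqref{eq:decay}.

Step 1 of the algorithm is solved by $r=\min_i\sigma_i^{-1}(\varepsilon)$. By \eqref{eq:gain}, inequality \eqref{eq:decay} at $r$ says that $\alpha_j^{-1}(\varepsilon_j)<\rho_i^{-1}((1-\kappa_i)\varepsilon_i)$ for $j\in\NN_i$, so the upper bound in step 3 is positive. Any choice in step 3 gives $\rho_i(\vartheta_i)<(1-\kappa_i)\varepsilon_i$. This also holds when $\NN_i$ is empty, since then $\vartheta_i=0$. Thus the upper bound in step 5 is positive. Finally, step 4 gives \eqref{eq:comp}, and step 5 is \eqref{eq:eta}.
\end{proof}

Combining the three theorems gives the verification method of \cite{LSZ}.

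\begin{corollary}\label{cor}
Consider a network of switched systems $\Sigma_1,\dots,\Sigma_N$, each satisfying Assumption~\ref{ass:local} and \eqref{eq:dwell}. Let the sets $\XX_i$, $\XX_{0_i}\cap\XX_{s_i}$ and $\WW_{ij}$ be finite unions of boxes, and let Assumption~\ref{ass:sg} hold for the data \eqref{eq:data}. Then, for every $\varepsilon>0$, Algorithm~\ref{alg} provides parameters for which there is an $\varepsilon$-InitSOPSF from $T=\mathcal I(T(\Sigma_1),\dots,T(\Sigma_N))$ to the finite network $\hat T=\hat{\mathcal I}(T(\hat\Sigma_1),\dots,T(\hat\Sigma_N))$.

Moreover, put $\hat\varepsilon=\max_i\alpha_i^{-1}(\varepsilon)$ and let $\delta\ge2\hat\varepsilon$. If $\hat T$ is $(\delta-2\hat\varepsilon)$-approximate initial-state opaque, then $T$ is $\delta$-approximate initial-state opaque.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. In step 3, take $\phi_{ij}$ small enough to resolve $\WW_{ij}$. Abstract outputs are also concrete outputs, so $\hat T$ is well posed. In step 5, take $\eta_i$ small enough to resolve $\XX_i$ and $\XX_{0_i}\cap\XX_{s_i}$. Now apply Theorem~\ref{thm:local}, Theorem~\ref{thm:comp} and Proposition~\ref{prop:transfer}, in this order.
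\end{proof}

\begin{remark}\label{rem:compare}
Let $\Gamma(s)_i=\max_{j\in\NN_i}\gamma_{ij}(s_j)$. Under Assumption~\ref{ass:sg}, the functions $g_{kj}$ are the entries of the closure $\Gamma^*$ studied in \cite{KJ,R16}. The path of \cite{KJ} consists of the row maxima of this matrix, whereas \eqref{eq:sigma} consists of the inverses of its column sums. These sums are the values $\tau_j(t)=L(te_j)$ of R\"uffer's left eigenvector $L(s)=\sum_k\Gamma^*(s)_k$ on the coordinate axes. Since $\gamma_{ij}(t)e_i\le\Gamma(te_j)$, the inequality $\tau_i\circ\gamma_{ij}<\tau_j$ could also be deduced from \cite[Theorem 2]{R16}. What we add is the restriction to the axes followed by inversion, which gives strict decay in every component, together with the direct verification above. The paths of \cite{DRW} also have Lipschitz properties. These play no role in \cite[Theorem 24]{LSZ}, and we do not claim them for \eqref{eq:sigma}.
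\end{remark}

\section{Illustrative Example}\label{sec:ex}

Consider two subsystems in feedback. Each has state, initial and internal input set $[0,10]$, secret set $[0,5]$, modes $p_i\in\{1,2\}$ and dwell time $1$. All output blocks of a subsystem equal its state, and the interconnected dynamics are
\[
x_1^+=\tfrac14x_1+\tfrac14\ln(1+x_2)+5(p_1-1),\qquad
x_2^+=\tfrac14x_2+\tfrac14x_1+5(p_2-1).
\]
For $w,\hat w\ge0$ one has $|\ln(1+w)-\ln(1+\hat w)|\le\ln(1+|w-\hat w|)$. Hence Assumption~\ref{ass:local} and \eqref{eq:dwell} hold with $V_p(x,y)=|x-y|$, $\kappa_p=1/4$ and $\mu=1$. For $\lambda=2$, the data \eqref{eq:data} of the two subsystems are
\[
\kappa_i=\tfrac12,\quad\alpha_i=\overline\alpha_i=\Id,\quad\hat\gamma_i=2\,\Id,\quad
\rho_1(t)=\tfrac12\ln(1+t),\quad\rho_2(t)=\tfrac12t .
\]
The gains are $\gamma_{12}(t)=\ln(1+t)$ and $\gamma_{21}(t)=t$, so Assumption~\ref{ass:sg} holds.

Two obvious attempts at \eqref{eq:decay} fail here. The row maxima of $(g_{kj})$ are both equal to $\Id$, which makes the upper bound for $\phi_{21}$ in step 3 zero. Multiplying the gains by a constant $c>1$ destroys the small-gain condition, because $c\ln(1+ct)>t$ for small $t>0$. Formula \eqref{eq:sigma} gives directly
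\[
\tau_1(t)=2t,\qquad\tau_2(t)=t+\ln(1+t).
\]
For $\varepsilon=1$ we get $r=1+\ln2$, $\varepsilon_1=(1+\ln2)/2\approx0.847$ and $\varepsilon_2=1$. Step 3 requires
\[
\phi_{12}<\sqrt{2e}-2\approx0.332,\qquad\phi_{21}<(1-\ln2)/2\approx0.153 .
\]
Take $\phi_{12}=\phi_{21}=0.1$, so that $\vartheta_1=1.1$ and $\vartheta_2\approx0.947$. The upper bounds in step 5 are then about $0.026$ and $0.013$, and $\eta_1=\eta_2=0.01$ is admissible. These steps resolve all the sets involved. As in Corollary~\ref{cor}, there is therefore a $1$-InitSOPSF from the network to the interconnection of the two finite abstractions.

\section{Conclusion}\label{sec:concl}

For a finite network satisfying the cyclic small-gain condition, the main compositionality theorem of \cite{LSZ} follows from deleting one cycle and taking one finite sum, once the decay inequalities are written for the inverse functions. The proof also gives the local precisions by a formula in the original gains. It uses nothing about switching or secrets, so the same formula solves \eqref{eq:decay} in any other finite network with $\KK$ gains and contractive cycles. The argument treats each incoming edge separately and relies on the sum in \eqref{eq:sigma} being finite. Networks in which incoming errors are added, and infinite networks, are not covered.

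\end{document}
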